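\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Ent}{H}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Entropy-Based Bounds on the Number of Trails\\ of Every Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A trail is a walk with no repeated edge. We prove that every graph with $n$ vertices and average degree $d>0$ has at least $nd\prod_{j=1}^{k-1}(d-2j/d-C)_+$ trails of length $k$, for every $k$, where $C$ is an absolute constant. Cliques show that this is tight up to the value of $C$. For an integer $d$ and $k\le c\sqrt d$, with $c>0$ absolute, they are exactly extremal. The main tool extends the entropy bound on walks to trails in connected graphs with even degrees, and it also gives a bound for bipartite graphs. For a connected $d$-regular graph with $d$ even, it determines the number of trails as a product whose $j$-th factor is $d-2j/n$ up to an error $O(\sqrt{\ln d})$. The order of this error is optimal.
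\end{abstract}

\section{Introduction}

A family of combinatorial objects can be shown to be large by constructing a random member of high Shannon entropy (see \cite{Galvin} for a tutorial on entropy and counting). Lower bounds on the following kinds of walks have been studied by this and other methods. Here $n$ is the number of vertices, $d$ is the average degree, and $k$ is the length.
\begin{enumerate}
\item \emph{Walks}: Their number is at least $nd^k$ by the Blakley--Roy inequality \cite{BR}. For bipartite graphs, Sason \cite{Sason} gave a refinement in terms of the entropies of two distributions induced by the degrees.

\item \emph{Non-backtracking walks}: Alon, Hoory and Linial \cite{AHL} obtained the bound $nd(d-1)^{k-1}$ for graphs of minimum degree at least $2$. An entropy formulation appears in \cite{BabuR}.

\item \emph{Paths}: After work in \cite{ES}, \cite{MV} and \cite{Wilson}, Kuang, Mubayi and Wang \cite{KMW} proved the tight bound $nd(d-1)\cdots(d-k+1)$ for $d\ge k-1$. It holds for every tree with $k$ edges.

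\item \emph{Trails}: Average degree $d$ forces a trail whose length is quadratic in $d$, and a nearly sharp bound on this length is due to Sz\'ecsi \cite{Sz}. Every path is a trail, but the path bound gives no information once $k\ge d+1$.
\end{enumerate}

The paper \cite{Sason} ends by asking whether its entropy bounds have analogues for trails and paths. We answer the question for trails, at every length. The difficulty is that a long trail uses up a constant fraction of the edges at the vertices it visits, so it is not a small perturbation of a Markov chain. We assemble it from scattered pieces of a uniformly random Euler tour.

Section~\ref{s:prelim} gives notation and four lemmas. Section~\ref{s:euler} proves the entropy bound for Eulerian graphs (Theorem~\ref{t:euler}). Section~\ref{s:regular} gives an upper bound for regular graphs, and shows that the error term has the right order there (Theorem~\ref{t:regular}). Section~\ref{s:average} treats general and bipartite graphs with no assumption on parity, connectivity or minimum degree (Theorem~\ref{t:average}). It also proves that cliques are exactly extremal for short trails (Theorem~\ref{t:exact}).

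\section{Preliminaries and Notation}\label{s:prelim}

Graphs are finite and simple. A graph $G$ has $n$ vertices, $m$ edges and degrees $d_v$. It is \emph{Eulerian} if it is connected, $m>0$, and all degrees are even. A \emph{$k$-trail} is a sequence $(v_0,\ldots,v_k)$ such that the pairs $v_{i-1}v_i$ are $k$ distinct edges. It is \emph{closed} if $v_k=v_0$. The number of $k$-trails is $t_k(G)$, so $t_1(G)=2m$.

We use the following conventions and facts.
\begin{itemize}
\item Logarithms are natural, $x_+=\max\{x,0\}$, and the constants in $O(\cdot)$ are absolute.
\item $\Lambda=\frac1{2m}\sum_v d_v\ln d_v$. By convexity, $\Lambda\ge\ln(2m/n)$.
\item A \emph{$T$-join} is a subgraph whose set of odd-degree vertices is $T$. A spanning forest contains a $T$-join if each of its components has an even number of vertices of $T$: pair them up and add the connecting paths modulo~$2$.
\end{itemize}

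The first lemma uses the packing argument behind the usual bounds on the diameter (see \cite{EPPT}).

\begin{lemma}\label{l:forest}
Let $H$ have $n$ vertices, and let all degrees outside a set $S$ be at least $r>0$. Then $H$ has a spanning forest with at most $5(|S|+n/r)$ edges that connects every two vertices of $S$ lying in the same component of $H$.
\end{lemma}
\begin{IEEEproof}
Take a maximal set $U$ of vertices outside $S$ at pairwise distances at least $3$. Their neighborhoods are disjoint, so $|U|\le n/r$. Every vertex is within distance $2$ of $S\cup U$. Hence, within each component, the points of $S\cup U$ can be linked into a tree by paths of length at most $5$.
\end{IEEEproof}

\begin{lemma}\label{l:join}
Let $P_1,\ldots,P_u$ be edge-disjoint subtrails of an Euler tour of $G$, and let $H$ be obtained from $G$ by deleting their edges. Suppose that every vertex outside a set $Z$, other than the ends of the $P_i$, has degree at least $r>0$ in $H$. Then some closed trail of $G$ contains each $P_i$ or its reverse as a subtrail, and has $O(u+|Z|+n/r)$ other edges.
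\end{lemma}
\begin{IEEEproof}
Represent each $P_i$ by an auxiliary edge or loop joining its ends, and let $A$ be the set of these. All degrees of $H\cup A$ are even. Let $S$ consist of $Z$ and the ends, and take the forest $F_1$ given by Lemma~\ref{l:forest}. Subtrails that are consecutive on the tour are connected in $H$, so $A$ lies in one component of $F_1\cup A$.

Let $T$ be the set of odd-degree vertices of $F_1\cup A$. It is also the set of odd-degree vertices of $H-F_1$, so it meets each component of $H-F_1$ in an even number of vertices. Apply Lemma~\ref{l:forest} to $H-F_1$, after adding to $S$ the ends of the edges of $F_1$. The resulting forest contains a $T$-join $J$. Now $F_1\cup J\cup A$ has even degrees. Take an Euler tour of its component containing $A$, and substitute the $P_i$ back.
\end{IEEEproof}

The next lemma is a variant of an argument of Jaeger \cite{Jaeger}.

\begin{lemma}\label{l:six}
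A $6$-edge-connected graph has a spanning Eulerian subgraph with more than $m-n$ edges, in which each vertex $v$ has degree at least $d_v/2-1$.
\end{lemma}
\begin{IEEEproof}
By the theorem of Tutte and Nash-Williams \cite{Diestel}, a $6$-edge-connected graph has three edge-disjoint spanning trees $T_1,T_2,T_3$. Adding to $T_2$ a suitable join in $T_3$ gives a spanning Eulerian subgraph. Along an Euler tour of it, the edges by which the vertices are first reached form a spanning tree with degrees at most $d_v/2+1$. Delete from $G$ a $T$-join in this tree, where $T$ is the set of odd-degree vertices of $G$. What remains contains $T_1$.
\end{IEEEproof}

The last lemma rests on the standard monotonicity of the conditional entropies of a stationary sequence.

\begin{lemma}\label{l:window}
For $2\le k\le N$, the number $c_N$ of closed $N$-trails satisfies
\[
c_N\le N\bigl(t_k(G)/N\bigr)^{(N-1)/(k-1)}.
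\]
\end{lemma}
\begin{IEEEproof}
Assume $c_N>0$, and let $E_1,\ldots,E_N$ be the directed edges of a uniformly random closed $N$-trail. Their law is invariant under cyclic shifts. Hence $h_j=\Ent(E_j\mid E_1,\ldots,E_{j-1})$ is non-increasing. Also $h_1\ge\ln N$, since $E_1$ takes each value with probability at most $1/N$. Therefore
\[
\ln t_k(G)\ge\sum_{j=1}^k h_j\ge h_1+\tfrac{k-1}{N-1}(\ln c_N-h_1)\ge\ln N+\tfrac{k-1}{N-1}\ln\frac{c_N}{N}.
\]
\end{IEEEproof}

\section{Number of Trails in Eulerian Graphs}\label{s:euler}

\subsection{Background}

The entropy of the stationary random walk shows that there are at least $2m\,e^{(k-1)\Lambda}$ walks of length $k$. If $G$ is bipartite, let $\mathsf P$ and $\mathsf Q$ be the distributions on its two sides that give a vertex $v$ mass $d_v/m$. Then $\Lambda=\ln m-\frac12[\Ent(\mathsf P)+\Ent(\mathsf Q)]$, and the bound becomes
\begin{equation}\label{e:walks}
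2m^k\exp\bigl(-\tfrac12(k-1)[\Ent(\mathsf P)+\Ent(\mathsf Q)]\bigr).
\end{equation}
For odd $k$ this is \cite[Proposition~3]{Sason}, with a factor $2$ because we count both directions.

\subsection{Contribution}

\begin{theorem}\label{t:euler}
There is an absolute constant $C$ such that, for every Eulerian graph $G$ of minimum degree at least $\delta\ge2$ and every $k\ge1$,
\begin{equation}\label{e:main}
t_k(G)\ge 2m\,e^{(k-1)\Lambda}\prod_{j=1}^{k-1}\Bigl(1-\frac jm-\varepsilon\Bigr)_+
\end{equation}
with $\varepsilon=C\Lambda/(\delta\sqrt{\ln\delta})$.
\end{theorem}

Thus, in a bipartite Eulerian graph, \eqref{e:walks} holds for trails once $m^k$ is replaced by $m\prod_{j=1}^{k-1}(m-j-\varepsilon m)_+$. If the maximum degree is at most a fixed power of $\delta$, then $\varepsilon$ has order $\sqrt{\ln\delta}/\delta$. Connectivity is needed, since a disjoint union of cliques has no long trails.

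For bounded $\delta$, the theorem is trivial with a large $C$. In the rest of this section, $G$ is Eulerian, its degrees are at least $\delta$, and $\delta$ exceeds a large absolute constant. Note that $m\ge\delta^2/2$ and $n\le 2m/\delta$. Put
\[
\lambda=\frac{\Lambda}{\ln\delta}\ge1,\qquad q=1-\frac{2m}{n^2},\qquad
\beta=\frac1{2m}\sum_v\frac1{d_v}\le\frac1{\delta^2}.
\]
We shall use
\begin{equation}\label{e:beta}
\beta-\frac1{2m}=\frac1{2m}\sum_v\frac{n-d_v}{nd_v}\le\frac{qn}{2m\delta}\le\frac q{\delta^2}.
\end{equation}

\subsection{Random Euler Tours}

Let $(X_i)_{i\in\mathbb Z_m}$ be a uniformly random closed $m$-trail. A \emph{transition} at $v$ is an unordered pair of edges at $v$. Let $\pi$ be the set of the transitions $\{X_{i-1}X_i,X_iX_{i+1}\}$. The tour is determined by $\pi$ and an arbitrary first directed edge. So $\pi$ is uniform over its possible values, and $(X_0,X_1)$ is a uniform directed edge, independent of $\pi$. The law of the tour is shift invariant. In particular, $\E\ln d_{X_i}=\Lambda$ and $\E\,d_{X_i}^{-2}=\beta$.

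For $I\subseteq\mathbb Z_m$, let $a_v(I)=|\{i\in I:X_i=v\}|$. For even $x\ge2$ and integers $0\le a\le x/2$, let
\[
L(x,a)=\sum_{i=1}^a\ln\frac{x}{\max\{1,x-2i\}}.
\]
The next proof rearranges the excursions from a vertex. This device goes back to Kotzig \cite{Kotzig}; see \cite{HIMZ} for its use with random pairings.

\begin{lemma}\label{l:trans}
If a fixed set $F$ of transitions has $a_v$ members at each vertex $v$, and $\Prob(F\subseteq\pi)>0$, then
\begin{equation}\label{e:trans}
-\ln\Prob(F\subseteq\pi)\ge\sum_v\bigl[a_v\ln d_v-L(d_v,a_v)\bigr].
\end{equation}
Moreover, for $1\le j<m$ and $N_j=|\{1\le i\le j:X_i=X_j\}|$, every vertex $w$ satisfies
\begin{equation}\label{e:step}
\Prob(X_{j+1}=w\mid X_0,\ldots,X_j)\le 1/\max\{1,d_{X_j}-2N_j\}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Condition on $a$ transitions at $v$ and on all transitions at the other vertices. They link the edges into $r=d_v/2-a$ trails from $v$ to $v$. The rest of $\pi$ is uniform among the pairings of their $2r$ ends that produce a single closed trail. Let $r\ge2$. An end is then never paired with the other end of its own trail. Permuting and reversing the other trails shows that it is equally likely to be paired with each of the remaining $2r-2$ ends. So any further transition at $v$ has conditional probability at most $1/\max\{1,d_v-2a-2\}$. By averaging, this remains true when only some transitions at other vertices are given. Both claims follow.
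\end{IEEEproof}

Let $\psi(y)=\int_0^y\ln\frac1{1-x}\,dx=y+(1-y)\ln(1-y)$ for $y\in[0,1]$. For $0\le\tau<1$, the inequality $\ln x\le x-1$ gives
\begin{equation}\label{e:psi}
\psi(y)-\psi(\tau)-(y-\tau)\ln\frac1{1-\tau}=y-\tau+(1-y)\ln\frac{1-y}{1-\tau}\le\frac{(y-\tau)^2}{1-\tau}.
\end{equation}
With $a^*=\min\{a+1,x/2\}$, we have
\begin{align}
L(x,a)&\le\tfrac x2\,\psi(2a^*/x)+\mathbf 1\{a=x/2\}\ln x,\label{e:L1}\\
L(x,a)&\le(a^2+a)/x+64a^3/x^2,\label{e:L2}
\end{align}
where \eqref{e:L1} holds by comparing the sum with an integral. For $a\le x/4$, \eqref{e:L2} follows from $-\ln(1-y)\le y+y^2$ on $[0,\frac12]$. For $a>x/4$, it follows from $L(x,a)\le x/2+\ln x\le x$.

\begin{lemma}\label{l:visits}
Let $I$ be an interval of $s\le\delta^{5/4}$ positions. Then
\begin{equation}\label{e:visits}
\Prob\bigl(\max_v a_v(I)>\sqrt\delta\bigr)\le\delta^{-3},\qquad
\sum_v\frac{\E\,a_v(I)^2}{d_v}\le s^2\beta+\frac{2s}\delta.
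\end{equation}
\end{lemma}
\begin{IEEEproof}
Take $I=\{1,\ldots,s\}$ and $w=\lfloor\sqrt\delta\rfloor$. Until some vertex has been visited $w+1$ times, the right side of \eqref{e:step} is at most $(1+4\delta^{-1/2})/d_{X_j}\le2/\delta$. A union bound over the times of the visits to the first such vertex gives probability at most
\[
\binom{s}{w+1}\Bigl(\frac2\delta\Bigr)^w\le s\Bigl(\frac{2es}{w\delta}\Bigr)^w\le\delta^{-3}.
\]
Consequently, for $2\le j\le s$,
\[
\E\frac{\mathbf 1\{X_j=X_0\}}{d_{X_0}}\le(1+4\delta^{-1/2})\,\E\frac1{d_{X_0}d_{X_{j-1}}}+\delta^{-3}\le\beta+5\delta^{-5/2},
\]
where the last step is the Cauchy--Schwarz inequality. For $j=1$ the left side is zero. The sum in \eqref{e:visits} equals $\sum_{i,j\in I}\E[\mathbf 1\{X_i=X_j\}/d_{X_i}]$, so it is at most $s/\delta+s^2\beta+5s^2\delta^{-5/2}$.
\end{IEEEproof}

\begin{proposition}\label{p:short}
For $2\le k\le\delta^{5/4}$,
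\[
\frac1{k-1}\ln\frac{t_k(G)}{2m}\ge\Lambda-k\beta-O(1/\delta).
\]
\end{proposition}
\begin{IEEEproof}
Let $a_v=a_v(\{1,\ldots,k-1\})$. By \eqref{e:trans},
\[
\ln t_k(G)\ge\Ent(X_0,\ldots,X_k)\ge\ln(2m)+(k-1)\Lambda-\sum_v\E L(d_v,a_v).
\]
Apply \eqref{e:L2} and \eqref{e:visits}. The cubic terms satisfy $\E\sum_v a_v^3/d_v^2\le(k-1)\,\E\max_v(a_v/d_v)^2\le(k-1)(\delta^{-1}+\delta^{-3})$.
\end{IEEEproof}

\subsection{Long Trails}

A long interval of the tour may exhaust one part of $G$ before it reaches another. We therefore take many short intervals, which together use about the same fraction of the edges at every vertex, and join them by Lemma~\ref{l:join}.

\begin{proposition}\label{p:long}
Let $\ell,k,K$ be integers and $\gamma$ a real number such that
\[
\delta\le\ell\le\delta\ln\delta,\qquad \frac{\ln\delta}{\ell}+\frac{q\ell}{\delta^2}\le\gamma\le1,\qquad
\ell\le k\le K,\qquad\frac{m\ln\delta}{\gamma\delta^2}\le K\le\Bigl(1-\frac1\delta\Bigr)m.
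\]
Put $\tau=K/m$, $\xi=1-\tau$ and $\omega=1+\ln(1/\xi)$. Then
\[
\frac1{k-1}\ln\frac{t_k(G)}{2m}\ge\Lambda-\frac{\psi(\tau)}\tau-O(\lambda\gamma\omega).
\]
\end{proposition}
\begin{IEEEproof}
Write $\mathcal E=\gamma\omega K$. We have $\gamma\ge1/\delta$ and $\xi\delta\ge1$, so $\ln\delta=\ln(\xi\delta)+\ln(1/\xi)\le\xi\delta\omega$. We first note that
\begin{equation}\label{e:small}
\frac\ell\xi=O(\omega K),\qquad\frac{n\ln\delta}{\xi\delta}=O(\mathcal E),\qquad n\ln\frac1\xi=O(\mathcal E).
\end{equation}
Recall that $n\le2m/\delta$. If $\xi\ge\frac12$, the three estimates follow from $\ell\le K$, from $m\ln\delta/\delta^2\le\gamma K$, and from $\ln(1/\xi)\le2\tau$, respectively. If $\xi<\frac12$, they follow from $\ln\delta\le\xi\delta\omega$ and $\delta^2/2\le m\le2K$.

\emph{1) Choice of the intervals.}
For $I\subseteq\mathbb Z_m$, let $b(I)$ be the random vector with coordinates $(a_v(I)-\E a_v(I))/\sqrt{d_v}$, and let $\|b\|^2=\E\sum_v b_v^2$. The map $b$ is additive on disjoint sets, and $b(\mathbb Z_m)=0$. If $I$ is an interval of at most $\ell$ positions, then \eqref{e:beta} and \eqref{e:visits} give
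\[
\|b(I)\|^2\le|I|^2\Bigl(\beta-\frac1{2m}\Bigr)+\frac{2|I|}\delta\le2\gamma\ell.
\]
Split $\mathbb Z_m$ into $R=\lfloor m/\ell\rfloor$ intervals $I_1,\ldots,I_R$ of length $\ell$ and a shorter, possibly empty, interval $I_0$. Let $s=\lfloor K/\ell\rfloor$. The average of $\|\sum_{j\in J}b(I_j)\|^2$ over the $s$-subsets $J$ of $\{1,\ldots,R\}$ equals
\[
\frac{s(R-s)}{R(R-1)}\sum_{j=1}^R\|b(I_j)\|^2+\frac{s(s-1)}{R(R-1)}\|b(I_0)\|^2=O\bigl(\gamma(K\xi+\ell)\bigr),
\]
since $R-s\le\xi m/\ell+1$ and $R-1\ge m/(2\ell)$. Fix a set $J$ that does not exceed the average. If $s\ell<K$, add an interval of length $K-s\ell$, taken inside an unused $I_j$ with $j\ge1$, or inside $I_0$ if $s=R$.

We obtain a deterministic set $I$ of exactly $K$ positions, made of $u\le2K/\ell$ intervals of length at most $\ell$. Write $a_v=a_v(I)$, so that $\E a_v=\tau d_v/2$. By the triangle inequality and \eqref{e:small},
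\begin{equation}\label{e:W}
W:=\sum_v\frac{\Var a_v}{d_v}=O(\xi\mathcal E).
\end{equation}
Also $u\ln\delta\le2\mathcal E$.

\emph{2) Joining the pieces.}
Let $Z=\{v:d_v-2a_v<\xi d_v/2\}$. We claim that
\begin{equation}\label{e:Z}
\E\sum_{v\in Z}\ln d_v=O(\mathcal E).
\end{equation}
If $\xi\ge\delta^{-1/2}$, Chebyshev's inequality gives $\Prob(v\in Z)\le16\Var a_v/(\xi d_v)^2$. The left side is then at most $16W\ln\delta/(\xi^2\delta)\le16W/\xi$. If $\xi<\delta^{-1/2}$, then $\ln\delta\le2\omega$ and $m\le2K$, and the bound $\sum_v\ln d_v\le2m(\ln\delta)/\delta$ suffices.

The edges $X_iX_{i+1}$, $i\in I$, form $u$ subtrails, one for each interval. Deleting them leaves degree $d_v-2a_v$ at every vertex $v$ that is not one of their ends. Lemma~\ref{l:join}, with $r=\xi\delta/2$, joins them into a closed trail $\Gamma$ of length $K+B$, where $B=O(u+|Z|+n/(\xi\delta))$. We let $\Gamma$ begin with one of the subtrails. By \eqref{e:small} and \eqref{e:Z},
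\begin{equation}\label{e:B}
(u+\E B)\Lambda=O(\lambda\mathcal E).
\end{equation}

\emph{3) A lower bound on the entropy.}
Let $F$ be the random set of the $K-u$ transitions interior to the subtrails. It has at most $a_v$ members at $v$, and $\Prob(F=f)\le\Prob(f\subseteq\pi)$ for every $f$. Hence
\begin{align}
\Ent(F)&\ge(K-u)\Lambda-\sum_v\E L(d_v,a_v)\label{e:H1}\\
&\ge(K-u)\Lambda-m\psi(\tau)-n\ln\frac1\xi-\frac{4W}\xi-\frac{4n}{\xi\delta}-\E\sum_{v\in Z}\ln d_v\label{e:H2}\\
&\ge K\Lambda-m\psi(\tau)-O(\lambda\mathcal E).\label{e:H3}
\end{align}
Here \eqref{e:H1} holds by \eqref{e:trans}. Inequality \eqref{e:H2} holds by \eqref{e:psi} and \eqref{e:L1}, because $a_v^*-\tau d_v/2$ has mean at most $1$ and second moment at most $2\Var a_v+2$, and because $a_v=d_v/2$ implies $v\in Z$. Finally, \eqref{e:H3} holds by \eqref{e:small}--\eqref{e:B}.

\emph{4) An upper bound on the entropy.}
Let $\Pi$ list, in the order of $\Gamma$, the lengths of the $u$ subtrails and of the $u$ gaps after them. Coding the gaps in unary gives $\Ent(\Pi)\le u\ln\ell+(u+\E B)\ln2=O(\lambda\mathcal E)$. The list $\Pi$ determines the length of $\Gamma$, and $(\Pi,\Gamma)$ determines $F$.

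Put $\rho=(t_k(G)/K)^{1/(k-1)}$. Then $\rho\ge1$, since one Euler tour already contains $m$ different $k$-trails. By Lemma~\ref{l:window}, $c_N\le N\rho^N$ for all $N\ge K$. Hence
\begin{equation}\label{e:H4}
\Ent(F)\le\Ent(\Pi)+\E\ln c_{K+B}\le(K+\E B)\ln\rho+O(\lambda\mathcal E),
\end{equation}
where we used $\ln(K+B)\le\ln K+B$ and $(\ln K)/K\le(\ln\ell)/\ell\le2\gamma$.

If $\ln\rho\le\Lambda$, then \eqref{e:B}, \eqref{e:H3} and \eqref{e:H4} give $\ln\rho\ge\Lambda-\psi(\tau)/\tau-O(\lambda\gamma\omega)$. If $\ln\rho>\Lambda$, this is trivial. It remains to replace $K$ by $2m$ in the definition of $\rho$. Since $2m/K\le\delta^2$, this lowers $\ln\rho$ by at most $2\ln\delta/(\ell-1)=O(\gamma)$.
\end{IEEEproof}

\begin{corollary}\label{c:long}
Let $\ell$ and $\gamma$ be as in Proposition~\ref{p:long}, and let $k\ge\max\{\ell,\,m\ln\delta/(\gamma\delta^2)\}$. Then \eqref{e:main} holds with $\varepsilon=C_0\lambda\gamma$, where $C_0\ge2$ is absolute.
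\end{corollary}
\begin{IEEEproof}
We may assume that all factors in \eqref{e:main} are positive. Since $\varepsilon/2\ge1/\delta\ge1/m$, Proposition~\ref{p:long} then applies with $K=k$. Divide $[0,\tau]$ into $k-1$ equal parts. Every $x$ in the $j$-th part satisfies $x\le(j+1)/m\le j/m+\varepsilon/2$. So
\[
\frac1{k-1}\sum_{j=1}^{k-1}\ln\Bigl(1-\frac jm-\varepsilon\Bigr)
\le\frac1\tau\int_0^\tau\Bigl[\ln(1-x)-\frac{\varepsilon}{2(1-x)}\Bigr]dx
\le-\frac{\psi(\tau)}\tau-\frac{\varepsilon\omega}4,
\]
where the last step uses $\frac1\tau\ln\frac1\xi\ge\max\{1,\ln\frac1\xi\}\ge\omega/2$. Now take $C_0$ large.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{t:euler}]
Let $k\ge2$, $\ell=\lceil\delta\sqrt{\ln\delta}\rceil$ and $\gamma=3\sqrt{\ln\delta}/\delta$. Then $\lambda\gamma=3\Lambda/(\delta\sqrt{\ln\delta})$ and $m\ln\delta/(\gamma\delta^2)\le\gamma m$. If $k\ge\max\{\ell,\gamma m\}$, use Corollary~\ref{c:long}. If $k<\ell$, use Proposition~\ref{p:short}, where $k\beta\le\gamma$. If $\ell\le k<\gamma m$, use Proposition~\ref{p:long} with $K=\lceil\gamma m\rceil$, where $\psi(\tau)/\tau\le\tau\le2\gamma$ and $\omega\le2$. In the last two cases we get $t_k(G)\ge2m\,e^{(k-1)(\Lambda-O(\lambda\gamma))}$, which implies \eqref{e:main}.
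\end{IEEEproof}

\section{Number of Trails in Regular Graphs}\label{s:regular}

After $j$ edges are removed from a $d$-regular graph, its average degree is $d-2j/n$. For the graphs below, this quantity governs the number of trails, with no assumption on expansion.

\begin{theorem}\label{t:regular}
Let $G$ be $d$-regular with $d\ge2$, and let $1\le k\le m$.
\begin{enumerate}
\item We have $t_k(G)\le nd\prod_{j=1}^{k-1}(d-2j/n+1)$.
\item If $G$ is Eulerian or $6$-edge-connected, then, for an absolute constant $C$,
\[
t_k(G)\ge nd\prod_{j=1}^{k-1}\bigl(d-2j/n-C\sqrt{\ln d}\bigr)_+.
\]
\item For every sufficiently large $d$, there are arbitrarily large connected $d$-regular graphs with
$t_k(G)\le nd\,(d+2-\sqrt{\ln d})^{k-1}$ for all $k\ge d^2$.
\end{enumerate}
\end{theorem}

Taking $d$ even and $d^2\le k\le n/2$ in Item~3 shows that $\sqrt{\ln d}$ cannot be replaced in Item~2 by a function of smaller order. The same holds for $\varepsilon$ in Theorem~\ref{t:euler} on regular graphs.

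\begin{IEEEproof}
1) Fix $v_0$, and walk from it by choosing at each step a uniformly random unused edge. For a trail $(v_0,\ldots,v_k)$, let $N_j=|\{1\le i\le j:v_i=v_j\}|$. At most $d+1-2N_j$ edges are available at $v_j$. Each value occurs at most $n$ times among $N_1,\ldots,N_{k-1}$, so the $j$-th smallest of them is at least $j/n$. The reciprocal of the probability of each $k$-trail from $v_0$ is therefore at most
\begin{equation}\label{e:upper}
d\prod_{j=1}^{k-1}(d+1-2j/n),
\end{equation}
and this bounds the number of such trails.

2) For Eulerian $G$ this is Theorem~\ref{t:euler}, with $\Lambda=\ln d$. Otherwise, apply that theorem to the subgraph from Lemma~\ref{l:six}. Its degrees lie in $[d/2-1,d]$, and its average degree $d'$ satisfies $d-2\le d'\le e^\Lambda$. For $k\ge2$, the ratio $d'/d$ in front is absorbed into the first factor.

3) Let $D=d+1$. Take copies of $K_D$ indexed cyclically, delete an edge $x_iy_i$ from the $i$-th copy, and add the \emph{links} $y_ix_{i+1}$. Put $\theta=\sqrt{\ln D}$, and give a trail of length $s$ the weight $w^s$, where $w=e^{\theta/D}/D$. By \eqref{e:upper} for $K_D$, the total weight of the trails that start at a given vertex and use no link is at most
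\[
U=\sum_{0\le s\le D^2}\exp\Bigl(\frac{\theta s}D-\frac{s(s-1)}{D^2}\Bigr)=O(De^{\theta^2/4})=O(D^{5/4}).
\]
A trail that enters a copy by one link can leave it only by the other. A complete crossing of a copy thus has a prescribed last vertex. The crossings, together with the entering link, have total weight at most $w^2U\le\frac12$. Splitting a trail into its first part, its crossings and its last part gives
\[
t_k(G)\,w^k\le nU(1+2wU)=O(nD^{3/2}).
\]
Since $1/w=d+1-\theta+o(1)$ as $d\to\infty$, the claim follows for $k\ge d^2$.
\end{IEEEproof}

\section{Number of Trails in Graphs of a Given Average Degree}\label{s:average}

\subsection{Trails of Every Length}

\begin{theorem}\label{t:average}
There is an absolute constant $C$ such that the following hold for every $k\ge1$.
\begin{enumerate}
\item If $G$ has average degree $d>0$, then
\begin{equation}\label{e:general}
t_k(G)\ge nd\prod_{j=1}^{k-1}\Bigl(d-\frac{2j}d-C\Bigr)_+.
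\end{equation}
\item If $G$ is bipartite, and its sides have average degrees $2\le d_{\mathrm L}\le d_{\mathrm R}$, then
\begin{equation}\label{e:bip}
t_k(G)\ge2m\,(d_{\mathrm L}d_{\mathrm R})^{\frac{k-1}2}\prod_{j=1}^{k-1}\Bigl(1-\frac j{d_{\mathrm L}d_{\mathrm R}}-\frac{C\ln d_{\mathrm R}}{d_{\mathrm L}\sqrt{\ln d_{\mathrm L}}}\Bigr)_+.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}\label{r:tight}
By Theorem~\ref{t:regular}, disjoint unions of copies of $K_{d+1}$ satisfy the reverse of \eqref{e:general} with $C=-2$. The same argument, applied to each side separately, shows that for odd $k$ disjoint unions of copies of $K_{d_{\mathrm R},d_{\mathrm L}}$ satisfy the reverse of \eqref{e:bip}, with the error term replaced by $+1/d_{\mathrm L}$.
\end{remark}

\begin{IEEEproof}
In Item~1, set $d_{\mathrm L}=d_{\mathrm R}=d$ and $M=d^2/2$, and give every vertex weight $d$. In Item~2, set $M=d_{\mathrm L}d_{\mathrm R}$, and give left and right vertices the weights $d_{\mathrm L}$ and $d_{\mathrm R}$, respectively. Let $c(\cdot)$ denote total weight, so $c(G)=2m$. Write the claimed bound as $2mA$. We may assume that $k\ge2$, that $d_{\mathrm L}$ exceeds a large absolute constant, and that $A>0$, whence $k-1<M$. Suppose that $t_k(G)<2mA$.

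\emph{1) Reduction to an Eulerian graph.}
We use a minimal subgraph in the manner of Mader \cite{Mader}. Let
\[
\sigma(H)=k\,(e(H)+5)-\tfrac12(k-1)\,c(H),
\]
where $e(H)$ is the number of edges. Since $\sigma(G)\ge m$, there is a minimal nonempty induced subgraph $H$ with $t_k(H)<2A\sigma(H)$. Then $\sigma(H)>0$, so $H$ is not a single vertex. A cut with at most five edges would split $H$ into $H_1,H_2$ with $\sigma(H)\le\sigma(H_1)+\sigma(H_2)$. Deleting a vertex of degree at most $d_{\mathrm L}/4$ would not decrease $\sigma$. Both contradict minimality. So $H$ is $6$-edge-connected, its degrees exceed $d_{\mathrm L}/4$, and it has at most $8e(H)/d_{\mathrm L}$ vertices.

Lemma~\ref{l:six} gives a spanning Eulerian subgraph of $H$ with degrees at least $\delta:=d_{\mathrm L}/9$. Its number $m'$ of edges satisfies $e(H)+5\le(1+10/d_{\mathrm L})m'$. Fix an Euler tour of it, and let $N=\lceil d_{\mathrm R}^2\rceil$. Split every vertex visited more than $2N$ times into copies that take between $N$ and $2N$ of the visits each, and give every copy the weight of the original. The resulting graph $G'$ is simple and Eulerian, and it is bipartite in Item~2. Its degrees lie in $[\delta,8d_{\mathrm R}^2]$. Moreover, $t_k(G')\le t_k(H)$ and $c(G')\le c(H)+m'/d_{\mathrm L}$.

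With $z=c(G')/(2m')$, these estimates give $0<\sigma(H)\le m'[1+(k-1)(1-z+21/d_{\mathrm L})]$. Therefore
\begin{equation}\label{e:contra}
t_k(G')<2m'A\,e^{(k-1)(1-z+21/d_{\mathrm L})},\qquad z\le1+\frac1{k-1}+\frac{21}{d_{\mathrm L}}.
\end{equation}
From now on, $\Lambda,\beta,q$ and $X_0$ refer to $G'$. The variable $Y=c(X_0)/d_{X_0}$ has mean $z$, so
\begin{equation}\label{e:Lam}
\Lambda=\tfrac12\ln(d_{\mathrm L}d_{\mathrm R})-\E\ln Y\ge\tfrac12\ln(d_{\mathrm L}d_{\mathrm R})+1-z.
\end{equation}
We also have $M/m'\le z^2$. In Item~1, indeed, $M/m'=(1-q)z^2$. In Item~2 it follows from the AM--GM inequality, as $m'$ is at most the product of the sizes of the sides. Hence $j/m'\le j/M+O(1/d_{\mathrm L})$ for $j\le k-1$.

\emph{2) Bipartite graphs.}
Apply Theorem~\ref{t:euler} to $G'$, where $\Lambda=O(\ln d_{\mathrm R})$. With \eqref{e:Lam} and the bound on $j/m'$, it contradicts \eqref{e:contra} if $C$ is large. Here and below, multiplying a number in $(0,1]$ by $e^{21/d_{\mathrm L}}$ increases it by only $O(1/d_{\mathrm L})$. This proves Item~2.

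\emph{3) General graphs, $k\le\delta^{5/4}$.}
Put $\kappa=k/d^2$. We have $0<Y\le9$, and $-\ln y-\kappa y^2$ is convex on $(0,9]$. So
\[
\Lambda-k\beta=\ln d+\E[-\ln Y-\kappa Y^2]\ge\ln d-\ln z-\kappa z^2\ge\ln d+1-z-\kappa-O(1/d).
\]
On the other hand, $A\le d^{k-1}e^{-(k-1)(\kappa+C/d)}$. For large $C$, Proposition~\ref{p:short} contradicts \eqref{e:contra}.

\emph{4) General graphs, $k>\delta^{5/4}$.}
Now $z\le1+O(1/d)$ and $\lambda=O(1)$. Let $q'=(1-M/m')_+$. Then $q\le q'+O(1/d)$ and $j/m'\le(1-q')j/M+O(1/d)$ for $j\le k-1$. We claim that $G'$ satisfies \eqref{e:main} with $\varepsilon=O((1+q'\ln d)/d)$. If $q'\ge\frac12$, this follows from Theorem~\ref{t:euler}. Otherwise $m'<d^2$, and Corollary~\ref{c:long} applies with $\ell=\lfloor\delta\ln\delta\rfloor$ and $\gamma=(2+q\ln\delta)/\delta$.

Consequently, for an absolute constant $C_1$,
\begin{equation}\label{e:prod}
t_k(G')\ge2m'e^{(k-1)\Lambda}\prod_{j=1}^{k-1}\Bigl(x_j+\frac{q'(j-j_0)}M\Bigr)_+,
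\end{equation}
where $x_j=1-j/M-C_1/d$ and $j_0=\lceil C_1d\ln d\rceil$. If $C\ge C_1$, all $x_j$ lie in $(0,1]$. The factors with $j\ge j_0$ are at least $x_j$. Pair each $j<j_0$ with $j'=j+3j_0<k$, and put $\eta=q'j_0/M\le\frac14$. Since $x_j\ge\frac34$, these two factors have product at least
\[
(x_j-\eta)(x_{j'}+2\eta)\ge x_jx_{j'}\bigl(1-\tfrac43\eta\bigr)(1+2\eta)\ge x_jx_{j'}.
\]
So the product in \eqref{e:prod} is at least $\prod_jx_j$. With \eqref{e:Lam}, this contradicts \eqref{e:contra} when $C\ge C_1+22$.
\end{IEEEproof}

Theorem~\ref{t:average} and Remark~\ref{r:tight} give the following comparison.

\begin{corollary}\label{c:clique}
There is an absolute constant $C$ such that, for all integers $r,k\ge1$, every graph $G$ of average degree at least $r+C$ satisfies
\begin{equation}\label{e:clique}
\frac{t_k(G)}n\ge\frac{t_k(K_{r+1})}{r+1}.
\end{equation}
\end{corollary}

\subsection{An Exact Bound for Short Trails}

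For short trails the constant can be removed. As in Wilson's work on trees \cite{Wilson}, the errors are charged to missing edges and to irregular degrees.

\begin{theorem}\label{t:exact}
There is an absolute constant $c>0$ such that \eqref{e:clique} holds for all integers $r\ge1$ and $1\le k\le c\sqrt r$, and all graphs $G$ of average degree at least $r$.
\end{theorem}
\begin{IEEEproof}
We may assume $k\ge2$, so that $r$ is large. Let $\alpha=(k-1)/2$. Choose a subgraph $H$ maximizing $e(H)\bar d^{\,\alpha}$, where $\bar d$ is its average degree. Then $\bar d\ge r$. Comparison with $H-v$ shows that every degree in $H$ is at least $\frac\alpha{1+\alpha}\cdot\frac{\bar d}2\ge\frac r6$. All degrees below are taken in $H$.

Let $Y_0,\ldots,Y_k$ be the non-backtracking random walk on $H$ started at a uniform directed edge. It is stationary, and its law is invariant under reversal \cite{AHL}. Let $\mathcal T$ be the event that it is a trail, let $p=\Prob(\mathcal T)$, and let $p^*$ be the same probability for $K_{r+1}$. Put
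\[
f(v)=\ln\frac{d_v-1}{r-1},\qquad S=\sum_{i=1}^{k-1}f(Y_i),\qquad\mu=\E f(Y_0),\qquad\varphi=\E|f(Y_0)|.
\]
By Jensen's inequality,
\begin{equation}\label{e:nb}
t_k(H)=2e(H)(r-1)^{k-1}\,\E[e^S\mathbf 1_{\mathcal T}]\ge2e(H)(r-1)^{k-1}\,p\,e^{\E[S\mid\mathcal T]}.
\end{equation}

\emph{1) Irregular degrees.}
The variable $u=1-r/d_{Y_0}$ lies in $[-5,1)$ and has mean $1-r/\bar d\ge0$. In terms of it, $f=-\ln(1-u)+\ln(1+\frac u{r-1})$. This is convex in $u$, so $\mu\ge\ln(\bar d/r)\ge0$.

The ratio of $-\ln(1-u)-u$ to $|u\ln(1-u)|$ is bounded away from zero on $[-5,1)\setminus\{0\}$. It follows that $f-\frac r{r-1}u\ge c_1|uf|$ for an absolute $c_1>0$. Since degrees are integers, either $f=0$ or $|u|\ge1/(r+1)$. Taking expectations gives
\begin{equation}\label{e:phi}
\varphi=O(r\mu).
\end{equation}

\emph{2) Conditioning on $\mathcal T$.}
Consecutive edges of the walk are distinct. For two non-consecutive edges, the walk can be generated outward from $Y_i$ so that one of them is known before both ends of the other are drawn. Hence $\Prob(\mathcal T^c\mid Y_i)=O(k^2/r^2)$ for every $i$. In particular, $p,p^*\ge\frac12$. By \eqref{e:phi}, if $c$ is small,
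\begin{equation}\label{e:cond}
\E[S\mid\mathcal T]\ge\frac{k-1}p\bigl(\mu-O(k^2\varphi/r^2)\bigr)\ge\tfrac34(k-1)\mu.
\end{equation}

\emph{3) Comparison of $p$ with $p^*$.}
Suppose that $(Y_0,\ldots,Y_j)$ is a trail. Let $Q_j$ record which of its terms are equal, and let $h(w)$ be the number of its edges at $w$. Call a vertex $w\ne Y_j$ of this trail \emph{open} if $Y_jw$ is not an edge of the trail. Put $g(Q_j)=\sum_{w\text{ open}}h(w)\le2k$, and let $D_j$ be the number of open vertices not adjacent to $Y_j$ in $H$. If the walk is not a trail, let $Q_j$ be an absorbing state with no open vertices. Put $\mathcal D=\sum_{j=1}^{k-2}\E D_j$.

The first repeated edge is $Y_{j+1}Y_{j+2}$ exactly when $Y_{j+1}$ is an open vertex $w$ and the walk leaves it by one of its $h(w)$ old edges. Thus
\begin{align}
(r-1)^2(1-p)&=\sum_{j=1}^{k-2}\E\sum_{w\text{ open},\,w\sim Y_j}h(w)\,e^{-f(Y_j)-f(w)}\nonumber\\
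&\le\sum_{j=1}^{k-2}\E g(Q_j)-\mathcal D+O(k^2\varphi).\label{e:repeat}
\end{align}
Here we used $h(w)\ge1$, $e^{-f}\le7$, and $\sum_wh(w)|f(w)|\le2\sum_{i\le j}|f(Y_i)|$. For $K_{r+1}$, the identity reads $(r-1)^2(1-p^*)=\sum_j\E g(Q_j^*)$, where $Q_j^*$ is the corresponding record.

The process $(Q_j^*)$ is a Markov chain. From a trail, it moves to each visited vertex other than the last two with probability $1/(r-1)$, and otherwise to a new vertex. In $H$, given the past, these probabilities equal $e^{-f(Y_j)}/(r-1)$, except that $D_j$ of them are zero. The two one-step laws are thus within total variation distance $(D_j+O(k|f(Y_j)|))/(r-1)$. Coupling step by step, for $j\le k-2$,
\[
\Prob(Q_j\ne Q_j^*)\le\frac{\mathcal D+O(k^2\varphi)}{r-1}.
\]
Since $0\le g\le2k$ and $2k^2\le r-1$, we get $\sum_j\E g(Q_j)\le\sum_j\E g(Q_j^*)+\mathcal D+O(k^2\varphi)$. The term $\mathcal D$ cancels in \eqref{e:repeat}, so $p\ge p^*-O(k^2\varphi/r^2)$. By \eqref{e:phi}, for small $c$, this gives $\ln p\ge\ln p^*-\mu/4$.

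Substituting this and \eqref{e:cond} into \eqref{e:nb} yields
\[
t_k(G)\ge2e(H)(r-1)^{k-1}p^*e^{\alpha\mu}\ge2e(H)(\bar d/r)^\alpha(r-1)^{k-1}p^*\ge nr(r-1)^{k-1}p^*,
\]
where the last step holds by the choice of $H$. The right side equals $n\,t_k(K_{r+1})/(r+1)$.
\end{IEEEproof}

\subsection{Outlook}

We conjecture that, for all large $r$, Corollary~\ref{c:clique} holds with $C=0$ at every length. This is not proved here for $k>c\sqrt r$. Some restriction on $r$ is needed: the disjoint union of a large star and $K_4$ minus an edge has average degree $2$, but only a bounded number of $3$-trails. It also remains open whether the error term in \eqref{e:bip} can be reduced to $O(1/d_{\mathrm L})$.

\end{document}
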